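# A Short Proof of Finite-Time Logarithmic Bayes Regret Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $O(c_\Delta \log n)$ Bayes regret bound of Atsidakou et al. (2023) for an upper confidence bound algorithm in a Gaussian bandit. The proof needs no confidence event and no independence between actions. Its only probabilistic estimate is a one-sided tail integral of a scalar Gaussian. The published inequality is false for some parameter values, because of a counting error. We prove its corrected form for all parameter values, with the same leading constant. For the tuning proposed by its authors, we also recover it exactly as published at all large horizons. The same argument gives the $O(c_h \log^2 n)$ bound with half the leading constant, and extends to correlated priors, Bernoulli bandits, and linear bandits.

## 1 Introduction

In a *stochastic multi-armed bandit* (Lai and Robbins, 1985; Auer et al., 2002), a learner chooses one of $K$ actions in each of $n$ rounds and sees a noisy reward for that action only. Its *regret* is the reward lost by not always choosing the best action. Frequentist analyses bound the regret in a fixed instance. Bayesian analyses average it over instances drawn from a known prior $h$.

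Lai (1987) showed that the optimal Bayes regret grows asymptotically as $c_h \log^2 n$, where $c_h$ depends on the prior. The finite-time analysis of Russo and Van Roy (2014) gives $\tilde O(\sqrt n)$. Atsidakou et al. (2023) obtained finite-time logarithmic bounds. Their main theorem is an $O(c_\Delta \log n)$ bound for `BayesUCB` in a Gaussian bandit, where $c_\Delta$ is the expected sum of inverse clipped gaps. Most of its proof is spent on the rounds in which one of $K$ confidence intervals fails.

We show that these failures need not be analyzed. Our contributions are:

1. We prove the gap-dependent bound by comparing the taken action with one competitor at a time. The additive term becomes linear in $K$ instead of quadratic, and the prior may be correlated.
2. We show that the published statement needs two corrections: a positive part, and a charge for the first pull of each action. We also give conditions under which it holds unchanged.
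3. We obtain the $O(c_h \log^2 n)$ bound from the same double sum, evaluated in the other order. This halves its leading constant.
4. We apply the argument to Bernoulli and linear bandits.

Sections 2 and 3 define the problem and the algorithm. Section 4 states the bounds, Section 5 relates them to earlier work, and Section 6 concludes. The whole proof of the main theorem is Appendix A.1. The counterexamples are in Appendix B.

## 2 Setting

We write $[n] = \{1, \dots, n\}$ and $x_+ = \max\{x, 0\}$, and use $\mathbb 1\{\cdot\}$ for indicators.

The action set $\mathcal A$ has $K \ge 2$ elements. A parameter $\theta$ is drawn once from the prior $h$ and determines the mean reward $\mu_a(\theta)$ of each action $a$. In round $t \in [n]$, the learner takes an action $A_t$ and observes a fresh reward $Y_t$ with mean $\mu_{A_t}(\theta)$.

Let $A_*$ be the action with the largest mean reward. The *gap* of action $a$ is $\Delta_a = \mu_{A_*}(\theta) - \mu_a(\theta)$, and its *clipped gap* is $\Delta_a^\varepsilon = \max\{\Delta_a, \varepsilon\}$. The *Bayes regret* is

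$$R(n) = \mathbb E\left[\sum_{t=1}^n \Delta_{A_t}\right],$$

where the expectation includes the draw of $\theta$.

## 3 Algorithm

We use the version of `BayesUCB` (Kaufmann et al., 2012) analyzed by Atsidakou et al. (2023). Fix $\delta \in (0,1)$ and let

$$\gamma = \sqrt{2\log(1/\delta)}.$$

Let $H_t$ be the history before round $t$ and $N_{t,a}$ the number of pulls of action $a$ in it. The algorithm takes

$$A_t = \arg\max_{a \in \mathcal A}\ \mathbb E[\mu_a(\theta) \mid H_t] + C_{t,a}, \qquad C_{t,a} = \gamma\,\hat\sigma_{t,a}, \tag{1}$$

with $\hat\sigma_{t,a}$ defined below for each model. Ties are broken by a fixed rule, so $H_t$ determines $A_t$.

### 3.1 Gaussian Bandit

Here $\mathcal A = [K]$, the rewards of action $a$ are $\mathcal N(\theta_a, \sigma^2)$, and the prior is $\mathcal N(\mu_0, \sigma_0^2 I_K)$. Given $H_t$, the vector $\theta$ is Gaussian and $\theta_a$ has variance

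$$\hat\sigma_{t,a}^2 = \frac{\sigma^2}{N_{t,a} + \lambda}, \qquad \lambda = \frac{\sigma^2}{\sigma_0^2}.$$

### 3.2 Bernoulli Bandit

Here $\mathcal A = [K]$, the rewards of action $a$ are Bernoulli with mean $\theta_a$, and the $\theta_a \sim \mathrm{Beta}(\alpha_a, \beta_a)$ are independent. The posteriors are independent beta distributions. We set

$$\hat\sigma_{t,a}^2 = \frac{1}{4(N_{t,a} + \lambda_a)}, \qquad \lambda_a = \alpha_a + \beta_a + 1.$$

### 3.3 Linear Bandit with Gaussian Rewards

Here $\mathcal A \subset \mathbb R^d$, the rewards of action $a$ are $\mathcal N(a^\top\theta, \sigma^2)$, and the prior is $\mathcal N(\theta_0, \Sigma_0)$ with $\Sigma_0$ positive definite. Given $H_t$, the vector $\theta$ is Gaussian with covariance $\hat\Sigma_t = (\Sigma_0^{-1} + \sigma^{-2}\sum_{\ell<t} A_\ell A_\ell^\top)^{-1}$. We set $\hat\sigma_{t,a}^2 = a^\top\hat\Sigma_t a$.

## 4 Logarithmic Bayes Regret Upper Bounds

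Section 4.1 contains the main theorem. Sections 4.2 and 4.3 carry its proof over to the other two models.

### 4.1 `BayesUCB` in Gaussian Bandit

**Theorem 1.** *In a $K$-armed Gaussian bandit, for all $n \ge 1$, $\varepsilon > 0$, and $\delta \in (0,1)$, `BayesUCB` satisfies*

$$R(n) \le \mathbb E\left[\sum_{a \ne A_*}\left(\frac{8\sigma^2\log(1/\delta)}{\Delta_a^\varepsilon} - \frac{\sigma^2\Delta_a^\varepsilon}{\sigma_0^2}\right)_{\!+}\right] + C,$$

*where $C = \varepsilon n + (2\gamma + n\delta)\sigma_0 K$.*

We prove this in Appendix A.1. The choice $\varepsilon = \delta = 1/n$ gives the $O(c_\Delta\log n)$ bound. A remark after the proof extends the theorem to correlated Gaussian priors whose marginal variances are at most $\sigma_0^2$.

For comparison, Theorem 1 of Atsidakou et al. (2023) asserts that

$$R(n) \le \mathbb E\left[\sum_{a \ne A_*}\left(\frac{8\sigma^2\log(1/\delta)}{\Delta_a^\varepsilon} - \frac{\sigma^2\Delta_a^\varepsilon}{\sigma_0^2}\right)\right] + C', \tag{2}$$

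where $C' = \varepsilon n + 2(\gamma + 2K)\sigma_0 K n\delta$. Our bound can exceed (2) for only two reasons, and Appendix B shows that a correction is needed in both places.

The first is the positive part. Without it, the right side of (2) can be negative.

The second is the term $2\gamma\sigma_0 K$, which pays for first pulls. Without such a term, (2) fails for very small $\delta$, even with positive parts. For $\delta \ge 1/n$ this correction costs nothing, because

$$C' - C \ge (4K-1)\sigma_0 K n\delta. \tag{3}$$

The slack in (3) can also pay for removing the positive parts.

**Corollary 2.** *Suppose that $\delta \ge 1/n$, $\varepsilon \le 2\gamma\sigma_0$, $\sigma^2 \le 4n\sigma_0^2$, and $|\mu_{0,a} - \mu_{0,b}| \le \gamma\sigma_0/2$ for all actions $a$ and $b$. Then (2) holds as written.*

We prove this in Appendix A.2. With $\varepsilon = \delta = 1/n$, every fixed Gaussian bandit meets these conditions once $n$ is large enough.

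The next bound replaces the random gaps by a property of the prior. Let $h_a$ be the prior density of $\theta_a$, let $\theta_a^* = \max_{b \ne a}\theta_b$, and define

$$c_{h,n} = \sum_{a\in\mathcal A}\mathbb E\left[\sup_{1/n \,\le\, x \,\le\, 1/\sqrt{\log n}} h_a(\theta_a^* - x)\right].$$

This is the complexity term of Atsidakou et al. (2023), whose functions $\xi_a$ select the maximizing $x$. It measures how much prior mass lies near a tie for the best action.

**Corollary 3.** *In a $K$-armed Gaussian bandit, for all $n \ge 3$, $\delta \in (0,1)$, and $\sigma_0 > 0$, `BayesUCB` satisfies*

$$R(n) \le 4\sigma^2\log(1/\delta)\,(1 + \log n)\,c_{h,n} + 8\sigma^2 K\log(1/\delta)\sqrt{\log n} + C,$$

*where $C = 1 + (2\gamma + n\delta)\sigma_0 K$. The factor $1 + \log n$ may be replaced by $\log(1 + n\sigma_0^2/\sigma^2)$.*

We prove this in Appendix A.3. The choice $\delta = 1/n$ gives the $O(c_h\log^2 n)$ bound.

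### 4.2 `BayesUCB` in Bernoulli Bandit

With bounded rewards, a tail probability takes the place of the tail integral.

**Theorem 4.** *In a $K$-armed Bernoulli bandit, for all $\varepsilon > 0$ and $\delta \in (0,1)$, `BayesUCB` satisfies*

$$R(n) \le \mathbb E\left[\sum_{a \ne A_*}\left(\frac{2\log(1/\delta)}{\Delta_a^\varepsilon} - \lambda_a\Delta_a^\varepsilon\right)_{\!+}\right] + \varepsilon n + (1 + n\delta)K.$$

*For $n \ge 3$, it also satisfies*

$$R(n) \le \log(1/\delta)\,(1+\log n)\,c_{h,n} + 2K\log(1/\delta)\sqrt{\log n} + 1 + (1+n\delta)K.$$

We prove this in Appendix A.4. It is the corrected counterpart of Theorem 5 of Atsidakou et al. (2023).

### 4.3 `BayesUCB` in Linear Bandit

Let $\Delta_{\min}^\varepsilon = \min_{a \ne A_*}\Delta_a^\varepsilon$, and let $\sigma_{0,\max}^2$ be any upper bound on $\max_{a \in \mathcal A} a^\top\Sigma_0 a$.

**Theorem 5.** *In a linear bandit, for all $\varepsilon > 0$ and $\delta \in (0,1)$, `BayesUCB` satisfies*

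$$R(n) \le 8\,\mathbb E\left[\frac{1}{\Delta_{\min}^\varepsilon}\right]\frac{\sigma_{0,\max}^2\, d}{\log(1 + \sigma_{0,\max}^2/\sigma^2)}\log\left(1 + \frac{\sigma_{0,\max}^2 n}{\sigma^2 d}\right)\log(1/\delta) + \varepsilon n + \sigma_{0,\max}Kn\delta.$$

We prove this in Appendix A.5. The leading term is that of Theorem 6 of Atsidakou et al. (2023). Their assumption on $\|\theta\|_2$ is no longer needed.

## 5 Comparison to Prior Works

We compare first with the lower bound, then with other upper bounds, and finally with the original proof.

### 5.1 Matching Lower Bound

Let $c_h = \sum_a \mathbb E[h_a(\theta_a^*)]$. For one-parameter exponential families and sufficiently regular priors, Lai (1987, Theorem 3) proved an asymptotic lower bound of order $c_h\log^2 n$. When all $\alpha_a, \beta_a \ge 1$, the beta densities are bounded, so $c_{h,n} \to c_h$ by dominated convergence. Theorem 4 with $\delta = 1/n$ then has the same order. None of our proofs uses the lower bound.

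### 5.2 Prior Bayes Regret Upper Bounds

Corollary 2 of Atsidakou et al. (2023) asserts that

$$R(n) \le \left[8\sigma^2\log(1/\delta)\log n - \frac{\sigma^2}{2\sigma_0^2\log n}\right]c_{h,n} + 8\sigma^2K\log(1/\delta)\sqrt{\log n} + C', \tag{4}$$

with $\varepsilon = 1/n$ in $C'$, whenever $\sigma_0^{-2} \le 8\log(1/\delta)\,n^2\log\log n$. This range is too wide. The bracket is negative once $\sigma_0^{-2} > 16\log(1/\delta)\log^2 n$, and Appendix B gives a counterexample there.

Comparing the coefficients of $c_{h,n}$ and using (3) shows that our Corollary 3 implies (4) whenever

$$\delta \ge 1/n \qquad\text{and}\qquad \sigma_0^{-2} \le 8\log(1/\delta)(\log n - 1)\log n.$$

Its leading constant is $4$ instead of $8$.

Among later works, Guan and Xiong (2024) prove gap-dependent bounds with two logarithmic factors for hierarchical linear bandits. Takeno and Iwazaki (2026) bound the expected lenient regret of Gaussian process Thompson sampling, which counts only gaps above a fixed threshold. Neither bound is the per-action bound of Theorem 1. We know of no earlier argument for it other than the original one.

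### 5.3 Technical Novelty

The original proof splits the regret according to whether all $K$ two-sided confidence intervals hold. If one fails, it may belong to an action that is neither taken nor optimal. The error of one action must therefore be integrated over the failure of another. This takes a further three-term decomposition, an auxiliary lemma with two cases, independence of the posteriors, Jensen's inequality, and two nested union bounds. The nested union bounds produce the $K^2$ in $C'$.

We split instead on the inequality that the counting step needs, $\Delta_{A_t} \le 2C_{t,A_t}$. If it fails, some competitor exceeds the taken action by more than $2C_{t,A_t}$. Given the history, that difference is a scalar Gaussian, and it determines both whether the failure happens and what it costs. No cross terms arise, so one integral and one sum over competitors suffice.

The other ingredients are known. Counting pulls through $\Delta_a \le 2C_{t,a}$ goes back to Auer et al. (2002), and Atsidakou et al. (2023) applied it to posterior widths. Gaussian tail integrals conditioned on the history appear in Russo and Van Roy (2014) and in the original proof. Truncating regret terms by comparing widths with gaps resembles the clipping of Simchowitz and Jamieson (2019). Integrating the gap against the prior density near a tie is due to Lai (1987), and the two thresholds in $c_{h,n}$ are those of Atsidakou et al. (2023).

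## 6 Conclusions

The logarithmic Bayes regret of `BayesUCB` follows from one Gaussian tail integral and a count of integers. The argument corrects the published statement, reduces its additive term for $\delta \ge 1/n$, and removes the need for a factored prior. It relies on maximizing an index centered at the posterior mean, so it does not directly cover `UCB1` or Thompson sampling.

## A Proofs

### A.1 Proof of Theorem 1

We first bound the regret of the rounds in which the gap exceeds twice the width.

**Lemma 6.** *Suppose that, given $H_t$, the mean rewards are jointly Gaussian with standard deviations $\hat\sigma_{t,a} \le \sigma_0$. Then*

$$\mathbb E\big[\Delta_{A_t}\mathbb 1\{\Delta_{A_t} > 2C_{t,A_t}\} \,\big|\, H_t\big] \le \sigma_0K\delta.$$

*Proof.* Condition on $H_t$, which fixes $a = A_t$, and write $s_b = \hat\sigma_{t,b}$. For $b \ne a$, write

$$X_b = \mu_b(\theta) - \mu_a(\theta) = m + vZ, \qquad Z \sim \mathcal N(0,1).$$

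By (1), the mean satisfies $m \le \gamma(s_a - s_b)$. By the triangle inequality, the standard deviation satisfies $v \le s_a + s_b$. Hence $X_b > 2\gamma s_a$ forces $Z > \gamma$, and in that case

$$X_b \le (Z + \gamma)s_a + (Z - \gamma)s_b \le 2\sigma_0Z.$$

Therefore

$$\mathbb E\big[X_b\mathbb 1\{X_b > 2\gamma s_a\}\big] \le 2\sigma_0\,\mathbb E\big[Z\,\mathbb 1\{Z > \gamma\}\big] = \frac{2\sigma_0e^{-\gamma^2/2}}{\sqrt{2\pi}} \le \sigma_0\delta. \tag{5}$$

Since $\Delta_a$ is either zero or one of the $X_b$, summing (5) over $b \ne a$ proves the lemma. ∎

Let $B = 8\sigma^2\log(1/\delta)$ and $w_k = \sqrt{B/(k+\lambda)}$, so that $2C_{t,a} = w_k$ when $N_{t,a} = k$. By Lemma 6, the rounds with $\Delta_{A_t} > 2C_{t,A_t}$ cost at most $\sigma_0Kn\delta$ in expectation. The rounds with $\Delta_{A_t} \le \varepsilon$ cost at most $\varepsilon n$.

In every other round, the pair $(a,k) = (A_t, N_{t,A_t})$ satisfies $\varepsilon < \Delta_a \le w_k$. No pair occurs twice, and the pairs with $k = 0$ cost at most $Kw_0 = 2\gamma\sigma_0K$. Thus

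$$R(n) \le \mathbb E\left[\sum_{a \ne A_*}\sum_{k=1}^{n-1}\Delta_a\mathbb 1\{\varepsilon < \Delta_a \le w_k\}\right] + C. \tag{6}$$

The condition $\Delta_a \le w_k$ means $k \le B/\Delta_a^2 - \lambda$, and at most $(B/\Delta_a^2 - \lambda)_+$ positive integers satisfy it. The inner sum vanishes unless $\Delta_a = \Delta_a^\varepsilon$, so it is at most $(B/\Delta_a^\varepsilon - \lambda\Delta_a^\varepsilon)_+$. This proves Theorem 1. ∎

**Remark (correlated priors).** The proof uses only that the posterior is Gaussian and that $\hat\sigma_{t,a}^2 \le \sigma^2/(N_{t,a} + \lambda)$. Both hold for any positive definite prior covariance $\Sigma_0$ with diagonal entries at most $\sigma_0^2$, when $\hat\sigma_{t,a}^2$ is the exact posterior variance. Indeed, with $e_a$ the $a$-th basis vector,

$$\hat\Sigma_t \preceq (\Sigma_0^{-1} + \sigma^{-2}N_{t,a}e_ae_a^\top)^{-1}.$$

By the Sherman–Morrison formula, the $(a,a)$ entry of the right side is $(1/(\Sigma_0)_{aa} + N_{t,a}/\sigma^2)^{-1}$.

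### A.2 Proof of Corollary 2

A summand in (2) is negative only if $\Delta_a^\varepsilon > w_0 = 2\gamma\sigma_0$. In that case $\Delta_a^\varepsilon = \Delta_a$, because $\varepsilon \le w_0$. So removing the positive parts lowers the bound of Theorem 1 by at most

$$\lambda\sum_{a \in \mathcal A}\mathbb E\big[\Delta_a\mathbb 1\{\Delta_a > 2\gamma\sigma_0\}\big]. \tag{7}$$

For $b \ne a$, the prior gives $\theta_b - \theta_a \le \gamma\sigma_0/2 + \sqrt2\,\sigma_0Z$ with $Z$ standard normal. If $\theta_b - \theta_a > 2\gamma\sigma_0$, then $Z > \gamma$ and $\theta_b - \theta_a \le 2\sigma_0Z$. The integral in (5) therefore bounds (7) by

$$\lambda K(K-1)\sigma_0\delta \le 4(K-1)\sigma_0Kn\delta.$$

By (3), this is at most $C' - C$. ∎

### A.3 Proof of Corollary 3

Take $\varepsilon = 1/n$ in (6) and let $\eta = 1/\sqrt{\log n}$. When $\Delta_a > \eta$, the inner sum is at most $B/\Delta_a$, as above. These gaps contribute at most $KB\sqrt{\log n}$.

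For the remaining gaps, we take the expectation before summing over $k$. Given the other coordinates of $\theta$, the gap $\Delta_a$ has density $h_a(\theta_a^* - x)$ at $x > 0$. Hence

$$\sum_{a \in \mathcal A}\mathbb E\big[\Delta_a\mathbb 1\{\varepsilon < \Delta_a \le \min\{w_k, \eta\}\}\big] \le c_{h,n}\int_0^{w_k}x\,\mathrm dx = \frac{B\,c_{h,n}}{2(k+\lambda)}.$$

Finally, $\sum_{k=1}^{n-1}1/(k+\lambda)$ is at most both $1 + \log n$ and $\log(1 + n/\lambda)$. ∎

### A.4 Proof of Theorem 4

Marchal and Arbel (2017) proved that $V \sim \mathrm{Beta}(\alpha,\beta)$ satisfies

$$\mathbb E\big[e^{u(V - \mathbb E[V])}\big] \le \exp\left[\frac{u^2}{8(\alpha+\beta+1)}\right] \qquad\text{for all } u \in \mathbb R.$$

Condition on $H_t$ and use the notation of Lemma 6, with $m$ the mean of $X_b$. Then $X_b - m$ is sub-Gaussian with variance proxy $s_a^2 + s_b^2 \le (s_a+s_b)^2$. As before, $X_b > 2\gamma s_a$ forces $X_b - m > \gamma(s_a+s_b)$. By the Chernoff bound, this has probability at most $e^{-\gamma^2/2} = \delta$. Since $X_b \le 1$, the conclusion of Lemma 6 holds with $K\delta$ on the right.

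The first pulls cost at most $K$. So (6) holds with $B = 2\log(1/\delta)$, with $\lambda_a$ in place of $\lambda$, and with $C = \varepsilon n + (1+n\delta)K$. The count in Appendix A.1 gives the first claim, and the integration in Appendix A.3 gives the second. ∎

### A.5 Proof of Theorem 5

Lemma 6 applies with $\sigma_{0,\max}$ in place of $\sigma_0$. So the rounds with $\Delta_{A_t} > 2C_{t,A_t}$ or $\Delta_{A_t} \le \varepsilon$ cost at most $\sigma_{0,\max}Kn\delta + \varepsilon n$. In every other round, $\Delta_{\min}^\varepsilon \le \Delta_{A_t} \le 2C_{t,A_t}$, and thus

$$\Delta_{A_t} \le \frac{8\log(1/\delta)\,\hat\sigma_{t,A_t}^2}{\Delta_{\min}^\varepsilon}.$$

We sum the variances by the standard elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011), as Atsidakou et al. (2023) do. By concavity of the logarithm,

$$\hat\sigma_{t,A_t}^2 \le \frac{\sigma_{0,\max}^2}{\log(1+\sigma_{0,\max}^2/\sigma^2)}\log\left(1 + \frac{\hat\sigma_{t,A_t}^2}{\sigma^2}\right).$$

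The matrix determinant lemma, followed by the AM–GM inequality for the eigenvalues, gives

$$\sum_{t=1}^n\log\left(1 + \frac{\hat\sigma_{t,A_t}^2}{\sigma^2}\right) = \log\det\left(I_d + \sigma^{-2}\sum_{t=1}^n\Sigma_0^{1/2}A_tA_t^\top\Sigma_0^{1/2}\right) \le d\log\left(1 + \frac{\sigma_{0,\max}^2n}{\sigma^2d}\right).$$

Combining the three displays and taking expectations proves the theorem. ∎

## B Note on the Published Statements

In Case 1 of their Appendix A.1, Atsidakou et al. (2023) show that $N_{t,a} \le B/\Delta_a^2 - \lambda$ whenever action $a$ is taken and all confidence intervals hold. They then use the same expression to bound the total number of such pulls. This misses one pull, and it ignores that the expression may be negative. The examples below show that the statements themselves are affected. All have $K = 2$. We use that the maximum of two independent $\mathcal N(0,s^2)$ variables has mean $s/\sqrt\pi$.

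**The positive part is needed in (2).** Let $\mu_0 = (m, 0)$ and fix all other parameters, for example with $\varepsilon = \delta = 1/n$. Since $\mathbb E|\theta_1 - \theta_2| \ge m$, the right side of (2) is at most $B/\varepsilon - \lambda m + C'$. This is negative for large $m$, whereas $R(n) \ge 0$.

**A charge for first pulls is needed in (2).** Let $\mu_0 = 0$ and $\sigma_0 = 1$, and fix $n$. The first round alone gives $R(n) \ge 1/\sqrt\pi$. Now let $\sigma = \varepsilon = \delta \to 0$. Even with positive parts, the right side of (2) is at most

$$8\delta\log(1/\delta) + n\delta + 4(\gamma+4)n\delta,$$

which tends to zero.

**The range of $\sigma_0$ in (4) is too wide.** Let $\mu_0 = 0$, $\sigma = 1$, and $\sigma_0^2 = \delta = 1/n$. For large $n$, the published hypothesis holds and the bracket in (4) is negative. So (4) would give $R(n) = O(\log^{3/2}n)$, for any choice of the functions $\xi_a$.

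To bound the regret from below, draw $n$ rewards for each action in advance, and let the $k$-th pull of an action reveal its $k$-th reward. Let $M_a$ be the posterior mean of $\theta_a$ given all $2n$ rewards. Then $M_1$ and $M_2$ are independent $\mathcal N(0, 1/(2n))$ variables. Since $A_t$ is a function of these rewards,

$$\mathbb E[\theta_{A_t}] = \mathbb E[M_{A_t}] \le \mathbb E[\max\{M_1, M_2\}] = \frac{1}{\sqrt{2\pi n}}.$$

On the other hand, $\mathbb E[\theta_{A_*}] = 1/\sqrt{\pi n}$. Hence $R(n) \ge (1 - 1/\sqrt2)\sqrt{n/\pi}$, which contradicts (4) for large $n$.
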